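# Detecting Influential Nodes of Directed Networks from Logarithmically Many Hidden Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the blind detection of influential nodes in a directed network on $n$ nodes. The data are rank-$k$ graph signals $Y=HBZ$, where the filter $H$, the source profiles $B$ and the latent parameters $Z$ are all unknown. Influence is the vector $\pi$ of column averages of $H$, with PageRank as a special case. We assume that $H$ is non-negative, is well conditioned in the row-sum norm and damps its cycles, as the PageRank filter with fixed damping does on every graph. The entries of $B$ are i.i.d., bounded, sparse, and either non-negative or of zero mean. For $\log n\lesssim k\le n^{1/3}$, we give a polynomial-time algorithm that estimates every entry of $\pi$, up to a common factor, with error $O(\|\pi\|_2\sqrt{\log n/k})$. The guarantee holds in two settings. In the first, only the exact column space of $Y$ is used and $Z$ is an arbitrary rank-$k$ matrix. Here the sources must have zero mean and $\|\pi\|_2$ must be below an inverse polynomial in $k$. In the second, $Z$ has bounded i.i.d. entries with non-zero excess kurtosis, the signals may be noisy, and $\mathrm{poly}(k)/\|\pi\|_2^2$ signals are observed. A lower bound shows that the rate is optimal, even when $B$ and $Z$ are known.

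**Index Terms:** graph signal processing, directed graphs, PageRank, low-rank excitation, blind source separation

## I. Introduction

A basic question about a social or economic network is which of its members move the others. The links are often hidden, and one only records signals on the nodes, such as opinions or returns. Blind centrality detection tries to answer the question from these signals without learning the graph. Roddenberry and Segarra [2] analyzed it for white excitation. He and Wai [1] proposed a model in which a few hidden sources, each touching a sparse set of nodes, excite an unknown graph filter. Their method removes the latent parameters by non-negative matrix factorization, extracts a low-rank part, and ranks the nodes by its top left singular vector.

Both works treat symmetric filters, for which influencing and being influenced are the same thing. In a directed network the two differ. The leading singular vector then describes who responds to a common signal, and it need not show where that signal originates. Even the exact covariance under white excitation can fail to determine the most influential node (Example 2). We show that sparse sources reveal the direction of influence, and that logarithmically many of them can suffice.

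If the response to each source were observed separately, the problem would be one of independent component analysis (ICA) with $n$ components and $k\ll n$ samples. Guarantees for general ICA and for complete dictionary learning need at least $n$ samples [8], [9]. Non-Gaussian causal discovery [10], [11] has high-dimensional guarantees for acyclic graphs of bounded in-degree [12], and local methods that work within a Markov blanket [13]. Our graphs may be dense and cyclic, and our samples are mixed a second time by $Z$. Rotating a subspace back to a sparse basis is understood when the rows of the basis are independent [14], but the unknown filter makes them dependent. Econometric methods detect dominant units from second moments in factor-type models [15], [16], and do not estimate PageRank on a general graph. We are not aware of an earlier guarantee, with $k\ll n$, for recovering a dense directed filter $H$ from $HBZ$ when both $B$ and $Z$ are unknown.

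**Contributions.** The following results hold under Assumptions 1 and 2, for $\log n\lesssim k\le n^{1/3}$ and up to a common scale factor.

- We show that the signal subspace alone determines every entry of the filter to accuracy $O(\sqrt{\log n/k})$, in polynomial time. This needs noiseless signals and small $\|\pi\|_2$, together with zero-mean sources or a filter with equal row sums. The matrix $Z$ may be adversarial, and $k$ signals suffice.
- With zero-mean sources, the same subspace determines the influence of every node to accuracy $O(\|\pi\|_2\sqrt{\log n/k})$.
- With random non-Gaussian $Z$ and enough signals, both guarantees hold for non-negative sources too. They then tolerate Gaussian noise and need no restriction on $\pi$.
- We prove that the rate for influence cannot be improved by an observer who designs $B$ and $Z$.

**Organization.** Section II sets up the model. Section III treats sources that have already been separated, and Section IV removes the mixing and states the main theorem. Section V gives the lower bound. The proofs are in the appendices.

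**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. For a matrix, $\|M\|_\infty$ is the largest $\ell_1$ norm of a row, and $M_i$ is row $i$ written as a column vector. The entrywise product is $\circ$. Tensors are viewed as multilinear forms, and
$$\mathrm{sym}(C)_{ijlp}=C_{ij}C_{lp}+C_{il}C_{jp}+C_{ip}C_{jl}.$$
One parameter $\kappa\ge2$ bounds all model constants. The symbols $K=\kappa^{O(1)}$ and $K'=(\kappa k)^{O(1)}$ may change from line to line. Their exponents are absolute and do not depend on $c$, which denotes a sufficiently large absolute constant. Logarithms are natural, and $\varepsilon_k=\sqrt{\log n/k}$.

## II. Graph Signal Model

Let $A\ge0$ be the weighted adjacency matrix of a directed graph, where $A_{ij}$ is the weight that node $i$ gives to node $j$. We scale it so that $\|A\|_\infty\le1$. A graph filter is a matrix $H=\sum_t h_tA^t$. As in [1], we observe $m$ signals, which are the columns of
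$$Y=HBZ+\Omega,\qquad B\in\mathbb R^{n\times k},\quad Z\in\mathbb R^{k\times m},\tag{1}$$
where $\Omega$ is noise. We write $X=HB$. The *influence vector* is
$$\pi=\tfrac1nH^\top\mathbf 1 .\tag{2}$$
Thus $\pi_a$ is the change in the network average caused by a unit input at node $a$. Our task is to find the largest entries of $\pi$.

**Assumption 1.** The filter is entrywise non-negative, with $\|H\|_\infty\le1$, $\|H^{-1}\|_\infty\le\kappa$ and $H_{ii}\ge1/\kappa$ for all $i$. For all distinct nodes $i_1,\dots,i_t$ with $t\ge2$,
$$H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ti_1}\le(1-1/\kappa)^t\,H_{i_1i_1}\cdots H_{i_ti_t}.\tag{3}$$

Condition (3) says that a signal weakens as it travels around a cycle. It will tell us which recovered input belongs to which node. Only row sums are bounded. A column sum can be of order $n$, so the spectral condition number of $H$ can be very large.

### A. The Sources and Applications

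**Assumption 2.** The entries of $B$ are i.i.d. and independent of the graph. They have variance one, magnitude at most $\kappa$, and excess kurtosis $s_B\ge1/\kappa$. They are either non-negative or of zero mean, and we are told which.

The unit variance is a normalization, since a scalar can be moved from $B$ to $Z$. The next lemma, proved in Appendix A, lists cases in which the assumptions hold.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

1. *Any graph and $H=(1-\alpha)(I-\alpha A)^{-1}$ with $0\le\alpha<1$, for $\kappa=2/(1-\alpha)$.*
2. *Any graph and any $h_t\ge0$ with $\sum_th_t\le1$ and $h_0>1/2$, for $\kappa=2/(2h_0-1)$.*
3. *$H=e^{-\alpha(I-A)}$ with $\alpha\ge0$, where $A$ is symmetric or is the random-walk matrix of an undirected graph, for $\kappa=2e^{2\alpha}$.*

*Moreover, a bounded non-constant random variable that is non-zero with probability at most $1/5$ has excess kurtosis at least $1/4$.*

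The last claim covers the densities of 10–20% considered in [1]. A similar observation appears in [14].

**Example 1 (Opinions and PageRank).** Let $A$ be row-stochastic and take the first filter in Lemma 1. Then $H$ maps private opinions to equilibrium opinions in the Friedkin–Johnsen model [3], and $\pi$ is the PageRank vector [4]. The same formula gives the influence vector of a production network [5]. For $A=\mathbf 1u^\top$ and $\alpha=1/2$, we get $X=\frac12B+\frac12\mathbf 1u^\top B$. The low-rank part has a constant left singular vector for every $u$, so that vector says nothing about influence. □

**Example 2 (Covariances do not suffice).** Take the same filter with $\alpha=1/2$. Let nodes 1, 2, 3 form a directed triangle, and let every other node give weight $1/2$ to each of nodes 1 and 2. The triangle's block of $H$ is $F=(4I+2S+S^2)/7$, where $S$ is a cyclic shift. Reversing the triangle replaces $F$ by $F^\top$. Since $FF^\top=F^\top F$, neither $HH^\top$ nor $H\mathbf 1$ changes. Yet $(\pi_1,\pi_2,\pi_3)$ tends to $(5,6,3)/28$ for one orientation and to $(6,5,3)/28$ for the other. Under white Gaussian excitation, no number of signals identifies the top node. □

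Except in Lemma 2 and Section V, we impose Assumptions 1 and 2 from now on, together with
$$\kappa^c\log n\le k\le n^{1/3}.\tag{4}$$

## III. Detection with Separated Sources

Suppose first that we have the columns of $X$, up to order, signs, a common scale and a small error. For vectors $x_1,\dots,x_N$, define
$$\hat C=\frac1N\sum_jx_jx_j^\top,\qquad \hat T=\frac1N\sum_jx_j^{\otimes4}-\mathrm{sym}(\hat C).\tag{5}$$
If the $x_j$ are independent copies of $Mb$, where $b$ has standardized i.i.d. entries with excess kurtosis $s$, then these estimate
$$C=MM^\top,\qquad T=s\sum_a(Me_a)^{\otimes4}.\tag{6}$$
With $N$ of order $\log n$, the estimates are accurate only entry by entry. The matrix $\hat C$ has rank at most $N$, so the usual whitening step of ICA is unavailable. The next lemma shows that entrywise accuracy is enough.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $M\in\mathbb R^{n\times r}$ satisfy $\|M\|_\infty\le1$ and have a left inverse $W$ with $\|W\|_\infty\le\kappa$. Let $C,T$ be as in (6), with $1/\kappa\le|s|\le\kappa$. Suppose that we are given $\kappa$, a number $0<\varepsilon\le\kappa^{-c_0}$, and estimates $\hat C,\hat T$ with entrywise errors at most $\varepsilon$.*

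*Then, with probability at least $1-\varphi$, a randomized algorithm returns $\hat M\in\mathbb R^{n\times r}$ such that, for some signed permutation matrix $\Pi$ and every $d\in\mathbb R^n$,*
$$\|d^\top(\hat M-M\Pi)\|_{\max}\le K\Big(\varepsilon\|M^\top d\|+\max_{i,j,l}\big|(\hat T-T)(e_i,e_j,e_l,d)\big|\Big).\tag{7}$$
*In particular, $\|\hat M-M\Pi\|_{\max}\le K\varepsilon$. The running time is polynomial in $n$, $\kappa$, $\log(1/\varepsilon)$ and $\log(1/\varphi)$.*

The proof is in Appendix B. It runs the tensor power iteration of [6], [7], with each step carried out by an $\ell_1$-constrained regression in the spirit of [17]. A random starting point in $\mathbb R^n$ would have too large an $\ell_1$ norm. We therefore build, for each node, a small spanning set by the determinant-doubling idea of [18], and draw starting points from its span.

The dependence on $d$ in (7) is what makes influence estimable. The entries of $\pi$ may be far smaller than the entrywise error of $\hat M$, but the errors cancel when a column is averaged.

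**Lemma 3.** *Suppose that we are given $\hat X=\gamma X\Pi+E$, where $\gamma\in[1/\kappa,\kappa]$, $\Pi$ is a signed permutation matrix and $\|E\|_{\max}\le\varepsilon_k$. These unknown quantities may depend on $B$. Except with probability $n^{-2}$, a polynomial-time algorithm returns $\hat H$ and $\hat\pi=\hat H^\top\mathbf 1/n$ with*
$$\|\hat H-\gamma H\|_{\max}\le K\varepsilon_k,\qquad \|\hat\pi-\gamma\pi\|_{\max}\le K\big(\varepsilon_k\|\pi\|+\|\mathbf 1^\top E/n\|_{\max}\big).$$

The proof, in Appendix C, applies Lemma 2 and then assigns the columns to nodes by a bipartite matching. Such an assignment step is also used in [10].

## IV. Detection with Mixed Sources

It remains to extract $X$ from $Y$. We give two methods. The first uses the nodes as samples, and the second uses the signals.

### A. Arbitrary Latent Parameters

If $Z$ is arbitrary, the only information in $Y$ is its column space. The rows of $X$ are dependent and have different distributions. However, changing the input at node $a$ changes any fourth-order average over the nodes by at most $K\pi_a$. So the influence vector itself controls the dependence.

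**Lemma 4.** *Let $\Omega=0$, $\operatorname{rank}Z=k$ and $\|\pi\|\le(\kappa k)^{-c}$. Suppose that the sources have zero mean or that $H$ has equal row sums. With probability at least $1-n^{-2}$, a polynomial-time algorithm computes from the column space of $Y$ a matrix $\hat X$ as in Lemma 3. If the sources have zero mean, then also $\|\mathbf 1^\top E/n\|_{\max}\le\varepsilon_k\|\pi\|$.*

The proof is in Appendix D. Since $\|\pi\|^2\le\max_a\pi_a$, the condition on $\pi$ holds whenever no node has influence above $(\kappa k)^{-2c}$.

### B. Random Latent Parameters

**Assumption 3.** The entries of $Z$ are i.i.d., with magnitude at most $\kappa$, variance at least $\kappa^{-2}$, and excess kurtosis at least $1/\kappa$ in absolute value. The entries of $\Omega$ are i.i.d. $\mathcal N(0,\sigma^2)$, with known $\sigma\le\kappa$. The matrices $B,Z,\Omega$ are independent of each other and of the graph.

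**Lemma 5.** *Let Assumption 3 hold and $m\ge(\kappa k)^c$. With probability at least $1-n^{-2}$, a polynomial-time algorithm computes $\hat X$ as in Lemma 3, with $\|E\|_{\max}\le K'/\sqrt m$.*

This step is ordinary ICA. Appendix E derives it from Lemma 2.

### C. Two-stage Algorithm

> **Algorithm 1**
>
> 1. Input: $Y$, $k$, $\kappa$, the type of the sources, and the number $t$ of nodes sought.
> 2. Compute $\hat X$ by Lemma 4 if $Z$ is arbitrary, or by Lemma 5 if $Z$ is random.
> 3. Compute $\hat H$ by Lemma 3, and set $\hat\pi=\hat H^\top\mathbf 1/n$.
> 4. Output: $\hat H$, $\hat\pi$, and the $t$ nodes with the largest entries of $\hat\pi$.

**Theorem 1.** *There is an absolute constant $c$ for which the following holds under Assumptions 1 and 2 and condition (4). Algorithm 1 runs in time polynomial in $n$ and $m$. With probability at least $1-1/n$, there is a $\gamma\in[1/\kappa,\kappa]$ such that the bounds*
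$$\|\hat H-\gamma H\|_{\max}\le\kappa^c\sqrt{\frac{\log n}{k}},\tag{8}$$
$$\|\hat\pi-\gamma\pi\|_{\max}\le\kappa^c\,\|\pi\|\sqrt{\frac{\log n}{k}}\tag{9}$$
*hold as follows.*

*(a) Let $\Omega=0$ and $\|\pi\|\le(\kappa k)^{-c}$. Let $Z$ be any matrix of rank $k$, possibly depending on $H$ and $B$. For zero-mean sources, (8) and (9) hold. For non-negative sources and a filter with equal row sums, (8) holds.*

*(b) Let Assumption 3 hold. For either type of source, (8) holds if $m\ge(\kappa k)^c$, and (9) holds if $m\ge(\kappa k)^c/\|\pi\|^2$.*

*Proof.* Part (a) follows from Lemmas 3 and 4. Part (b) follows from Lemmas 3 and 5, because the second condition on $m$ gives $K'/\sqrt m\le\varepsilon_k\|\pi\|$. □

Let $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ be the sorted influences. Define the relative margin $\Delta_t=(\pi_{(t)}-\pi_{(t+1)})/\|\pi\|$.

**Corollary 1.** *If (9) holds and $k>4\kappa^{2c+2}\Delta_t^{-2}\log n$, then Algorithm 1 returns exactly the $t$ most influential nodes.*

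Indeed, the gap $\gamma\Delta_t\|\pi\|$ then exceeds twice the error in (9).

**Discussion.** Suppose that PageRank follows a power law $\pi_{(j)}\propto j^{-\beta}$ with $1/2<\beta<1$, and fix $\kappa$ and $t$. Then $\Delta_t$ is bounded below and $\|\pi\|\asymp n^{\beta-1}$. For large $n$ and zero-mean sources, part (a) applies with $k=m=O(\log n)$. So $O(\log n)$ signals identify the top $t$ nodes, although the graph may have $n^2$ unknown weights.

Bound (9) is informative when influence is concentrated on few nodes. It is uninformative for a symmetric filter, where Assumption 1 forces $\pi_a\le1/n$. The theorem therefore does not replace the eigenvector bounds of [1] for symmetric filters, although (8) still applies to them.

## V. The Number of Sources Required

Bound (9) has the same form as the guarantee of CountSketch [19], where the measurements are designed and known. The next theorem shows that such knowledge cannot improve the rate.

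**Theorem 2.** *Let $\log n\ge21$, $\log n\le k\le\sqrt n$ and $t=\lceil20k/\log n\rceil$. There is a distribution over graphs, with $H=\frac12(I-\frac12A)^{-1}$, under which*
$$\|\pi\|\le\frac3{\sqrt n}\qquad\text{and}\qquad\Delta_t\ge\frac1{60}\sqrt{\frac{\log n}{k}}$$
*always hold, and which has the following property. For any $m$ and any $(B,Z,\Omega)$ independent of the graph, every procedure given $Y,B,Z,\Omega$ finds the $t$ most influential nodes with probability less than $1/2$.*

Hence the dependence $k\asymp\Delta_t^{-2}\log n$ in Corollary 1 is optimal in the worst case, up to a factor depending only on $\kappa$. The proof, in Appendix F, adapts the channel-capacity argument of [20] to non-negative edge weights.

## VI. Conclusions

We have shown that logarithmically many hidden sparse sources can reveal the dominant nodes of a directed network, in polynomial time and at the optimal rate. For the PageRank filter with fixed damping, no degree bound, acyclicity or spectral gap is needed. With zero-mean sources and small $\|\pi\|$, the noiseless signal subspace is enough.

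For arbitrary $Z$, we have not proved (9) for non-negative sources, nor either bound when $\|\pi\|$ is large. Our polynomial exponents are large, and we have not tested the algorithm numerically.

## Appendix A. Proof of Lemma 1

In all three cases $H\ge0$ and $\|H\|_\infty\le1$.

*Case 1.* We have $H_{ii}\ge1-\alpha$ and $\|H^{-1}\|_\infty\le(1+\alpha)/(1-\alpha)$. The identity $H=(1-\alpha)I+\alpha AH$ gives $H_{ij}\le\alpha\max_lH_{lj}$ for $i\ne j$. So each column attains its maximum on the diagonal, and $H_{ij}\le\alpha H_{jj}$. Multiplying along a cycle gives (3).

*Case 2.* Since $\|H-h_0I\|_\infty\le1-h_0$, the Neumann series gives $\|H^{-1}\|_\infty\le1/(2h_0-1)$. Also $H_{ii}\ge1/2$, and $H_{ij}/H_{ii}\le2(1-h_0)\le1-1/\kappa$ for $i\neq j$.

*Case 3.* We have $\|H^{-1}\|_\infty\le e^{2\alpha}$. A diagonal similarity turns $H$ into a symmetric matrix $H'\succeq I/\kappa$ with the same diagonal and cycle products. Hence $H_{ii}\ge1/\kappa$. Using $H_{ii}\le1$, we get for $i\ne j$
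$$H_{ij}'^{\,2}\le(H_{ii}-1/\kappa)(H_{jj}-1/\kappa)\le(1-1/\kappa)^2H_{ii}H_{jj},$$
which gives (3).

For the last claim, standardize the variable. It has an atom of mass $q=1-p$ at some point $a$, where $0<p\le1/5$. Apply Cauchy–Schwarz twice on the complement of the atom. This gives $(qa)^2\le p(1-qa^2)$, that is $a^2\le p/q$, and shows that the fourth moment is at least $qa^4+(1-qa^2)^2/p$. This expression decreases in $a^2$ on $[0,1]$. At $a^2=p/q$ it equals $1/(pq)-3\ge13/4$. □

## Appendix B. Proof of Lemma 2

Replace $\hat C$ by a positive semidefinite matrix within entrywise distance $2\varepsilon$, found by semidefinite programming. We rename the resulting error bound $\varepsilon$. Set
$$R_0=8\kappa^2,\quad\tau=\frac1{30\kappa^4},\quad N=\Big\lceil\frac{9\kappa^2}{\tau^2}\Big\rceil,\quad\theta=3\sqrt N,\quad R=10\kappa\theta^3R_0,$$
$$\eta=3R^2\sqrt\varepsilon,\qquad\nu=8\kappa\theta^3\eta .$$
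The first five quantities depend only on $\kappa$. By the choice of $c_0$, each quantity $K\sqrt\varepsilon$ below is as small as needed. In particular, $\nu\le1/10$.

For each $a$ we have $\sum_iW_{ai}M_{ia}=1$, so
$$|M_{ia}|\ge1/\kappa\quad\text{for some }i.\tag{10}$$
Thus $\max_i|T_{iiii}|\ge\kappa^{-5}$, and the diagonal entry of $\hat T$ of largest magnitude has the sign of $s$. Negating $\hat T$ if necessary, we assume that $s>0$.

Write $q(w)=M^\top w$. Every $p\in\mathbb R^r$ equals $q(W^\top p)$, and $\|W^\top p\|_1\le\kappa\|p\|_1$.

**Step 1: multiplying hidden coordinates.** Define
$$u\star u'\in\operatorname*{arg\,min}_{\|w\|_1\le R_0}\ w^\top\hat Cw-2\hat T(u,u,u',w).$$
This is a convex program. Suppose that $\|u\|_1,\|u'\|_1\le R$ and $\|q(u)\|,\|q(u')\|\le2$. Put $p=s\,q(u)\circ q(u)\circ q(u')$. Then $\|p\|_1\le8\kappa$, so $W^\top p$ is feasible.

With exact moments, the objective equals $\|q(w)-p\|^2-\|p\|^2$. The estimation errors change it by at most $3R^4\varepsilon$ on the feasible set. Comparing the minimizer with $W^\top p$ gives a squared error of at most $6R^4\varepsilon$. Hence
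$$\|q(u\star u')-p\|\le\eta,\tag{11}$$
even if the program is solved only to additive accuracy $\varepsilon$.

**Step 2: a small spanning set.** Fix a row $i$. For each $l$, let $u_l=e_i\star e_l$ and $v_l=sM_i\circ M_i\circ M_l$. By (11), $\|q(u_l)-v_l\|\le\eta$.

For a list $l_1,\dots,l_t$, let $V=[v_{l_1},\dots,v_{l_t}]$ and $G=V^\top V$, and let $\hat G_{jj'}=u_{l_j}^\top\hat Cu_{l_{j'}}$. Define
$$D=\det(I+G/\tau^2),\qquad\hat D=\det(I+\hat G/\tau^2).$$
For $t\le N+1$ we have $\|\hat G-G\|\le K\sqrt\varepsilon$, and so $1/2\le\hat D/D\le2$.

Start with the empty list. As long as some index at least doubles $\hat D$, append it. We have $|(v_l)_b|\le\kappa|M_{ib}|$ and $\|M_i\|_1\le1$. Hadamard's inequality and $\log(1+x^2)\le|x|$ show that, after $t\le N+1$ steps,
$$2^{t-1}\le D=\det(I+VV^\top/\tau^2)\le\prod_b\Big(1+\frac{t\kappa^2M_{ib}^2}{\tau^2}\Big)\le e^{\kappa\sqrt t/\tau}.$$
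This forces $t\le N$.

When the process stops, no index can multiply $D$ by more than 8. By the matrix determinant lemma,
$$\|v_l\|_*^2:=v_l^\top(\tau^2I+VV^\top)^{-1}v_l\le7\quad\text{for all }l.$$
Suppose that $a$ satisfies $|M_{ia}|\ge1/\kappa$. Then $\sum_lW_{al}v_l=sM_{ia}^2e_a$, so $\|e_a\|_*\le\sqrt7\kappa^4$. The matrix
$$P=V(\tau^2I+G)^{-1}V^\top=I-\tau^2(\tau^2I+VV^\top)^{-1}$$
therefore satisfies
$$0\preceq P\preceq I,\qquad\operatorname{tr}P\le N,\qquad P_{aa}\ge0.99.\tag{12}$$

**Step 3: a random start.** Draw $\xi\sim\mathcal N(0,I_t)$ and set
$$u=\sum_j\big[(\tau^2I+\hat G)^{-1/2}\xi\big]_j\,u_{l_j}.$$
Discard the run if $\|\xi\|>2\sqrt N$, which has probability at most $e^{-N/2}$. Otherwise $\|u\|_1\le2NR_0/\tau\le R/2$ and $\|q(u)-g\|\le K\sqrt\varepsilon$, where
$$g=V(\tau^2I+G)^{-1/2}\xi\sim\mathcal N(0,P).$$

Write $g=g_aPe_a/P_{aa}+g'$. The vector $g'$ is independent of $g_a$, and $\operatorname{Var}(g'_b)\le P_{bb}$. For $b\ne a$, the relation $P^2\preceq P$ gives $P_{ba}^2\le P_{aa}(1-P_{aa})$, so $|P_{ba}|/P_{aa}\le1/9$.

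Let $L=\sqrt{2\log(8N)}$. For $0<x\le1$ we have $e^{-L^2/(2x)}\le xe^{-L^2/2}$. A union bound and (12) give
$$\mathbb P\big(\max_b|g'_b|>L\big)\le2e^{-L^2/2}\operatorname{tr}P\le1/4.$$
The Gaussian tail lower bound gives $\mathbb P(g_a\ge2L)\ge(8N)^{-5}$. So, with probability at least $(8N)^{-5}/2$, the run is kept, $g_a\ge2L$, and $|g_b|\le(\frac19+\frac12)g_a$ for all $b\ne a$. We call such a run *good for $a$*.

For a vector $q$, let $q_{-a}$ denote $q$ without coordinate $a$, and define
$$\varrho(q)=\|q_{-a}\|_{\max}/|q_a|,\qquad\chi(q)=\|q_{-a}\|/|q_a|.$$
In a good run, $q=q(u)$ satisfies $q_a\ge1$, $\varrho\le2/3$ and $\chi\le\theta$.

**Step 4: power iteration.** To normalize a vector $w$, divide it by $(w^\top\hat Cw)^{1/2}$. Discard the run if this is undefined or if the result has $\ell_1$ norm above $R$. A normalized vector satisfies
$$\big|\|q(w)\|^2-1\big|\le R^2\varepsilon.\tag{13}$$
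Start from the normalization of $u$. Then replace $w$ by the normalization of $w\star w$, and repeat this $\lceil\log_2(\theta/\nu)\rceil$ times.

Consider a good run. The first normalization succeeds, since $u^\top\hat Cu\ge1/4$. Suppose that the current vector $q=q(w)$ has $\varrho\le2/3$ and $\chi\le\theta$. Then $|q_a|\ge1/(2\theta)$ by (13), so $\eta\le\nu s|q_a|^3$. By (11), the vector $q'=q(w\star w)$ satisfies
$$\varrho(q')\le\frac{\varrho^3+\nu}{1-\nu}\le\frac23,\qquad\chi(q')\le\frac{\varrho^2\chi+\nu}{1-\nu}\le\frac\chi2+2\nu,\qquad\|q'\|\ge\frac1{9\kappa\theta^3}.$$
By the last bound, the normalizing factor is at least $1/(10\kappa\theta^3)$, so the run is not discarded. By induction, a good run ends with $\chi\le5\nu$.

Perform $K\log(n/\varphi)$ independent runs for every row $i$. By (10), with probability at least $1-\varphi$ there is a good run for every $a$. We assume this from now on.

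**Step 5: selection.** For any surviving output $w$, compute $\chi$ with respect to the largest coordinate of $q=q(w)$ in magnitude. Then
$$\frac{\|q\|^4}{(1+\chi^2)^2}\le\sum_bq_b^4\le\frac{\|q\|^4}{1+\chi^2}.$$
By (13), the score $\psi(w)=\hat T(w,w,w,w)$ satisfies
$$s(1-2\chi^2)-\nu^2\le\psi(w)\le\frac s{1+\chi^2}+\nu^2.$$
Keep the outputs whose score is within $52\kappa\nu^2$ of the best score. All good runs are kept. Every kept output has $\psi\ge s-103\kappa\nu^2$, and hence $\chi\le K\sqrt\varepsilon$.

Two kept outputs have the same dominant coordinate exactly when $|w^\top\hat Cw'|>1/2$. Retain one from each class. This leaves exactly $r$ vectors.

For a retained $w$, output the column $\hat T(w,w,w,\cdot)/\psi(w)$. If $a$ is its dominant coordinate, then $\chi^2\le K\varepsilon$ and (13) give
$$\|q\circ q\circ q-\operatorname{sign}(q_a)e_a\|\le K\varepsilon,\qquad|\psi(w)-s|\le K\varepsilon.$$
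Finally,
$$\hat T(w,w,w,d)=s\langle q\circ q\circ q,\,M^\top d\rangle+(\hat T-T)(w,w,w,d).$$
Since $\|w\|_1\le R$ and $s\ge1/\kappa$, this proves (7). □

## Appendix C. Proof of Lemma 3

We first record a fact that is also used below. We have $\mathbb E[B^\top B/n]\succeq I$. By Hoeffding's inequality, with probability at least $1-n^{-3}$ every entry of $B^\top B/n$ deviates from its mean by at most $K\sqrt{\log n/n}$. Since $n\ge k^3$, the deviation has spectral norm at most $K\varepsilon_k\le1/2$. Thus
$$B^\top B\succeq\tfrac n2I.\tag{14}$$

**Reduction to zero mean.** Suppose that the sources are non-negative. By (14) and $\|H^{-1}\|_\infty\le\kappa$, each column of $\gamma X\ge0$ has an entry of at least $1/(2\kappa^2)>2\varepsilon_k$. So we recover the signs in $\Pi$ by making the largest-magnitude entry of each column of $\hat X$ positive.

Next, shuffle the columns uniformly at random, which makes their order independent of $B$. Replace disjoint pairs of columns by their differences divided by $\sqrt2$. This gives the same model with $\lfloor k/2\rfloor$ zero-mean sources of excess kurtosis $s_B/2$. The errors grow by a constant factor at most. We may therefore assume zero mean.

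**Moments.** Form (5) from the columns of $\hat X/\kappa$. These statistics are unchanged by signed permutations of the columns. Let $M=\gamma H/\kappa$, so that $\|M\|_\infty\le1$ and $\|M^{-1}\|_\infty\le\kappa^3$.

First take $E=0$. The samples $x_j=MBe_j$ have entries bounded by $\kappa$. Hoeffding's inequality and a union bound show that $\hat C$ and $\hat T$ have entrywise errors at most $K\varepsilon_k$.

Let $d=\mathbf 1/n$. The variable $d^\top x_j=(\gamma/\kappa)\pi^\top Be_j$ is sub-Gaussian with norm at most $K\|\pi\|$. The same holds for its absolute value and for its product with up to three entries of $x_j$. So all averages of these quantities deviate from their means by at most $K\varepsilon_k\|\pi\|$. (The factor $\gamma$ only rescales them.) These events fail with total probability at most $n^{-3}$.

Each term of $\hat T(e_i,e_j,e_l,d)$ contains exactly one such average, so its error is at most $K\varepsilon_k\|\pi\|$. Also, the average of $|d^\top x_j|$ is at most $K\|\pi\|$. Restoring $E$ therefore keeps the entrywise errors below $K\varepsilon_k$, and gives
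$$\max_{i,j,l}|(\hat T-T)(e_i,e_j,e_l,d)|\le K\big(\varepsilon_k\|\pi\|+\|d^\top E\|_{\max}\big).$$
By (4), Lemma 2 applies with parameter $\kappa^3$, with $\varepsilon=K\varepsilon_k$ and $\varphi=n^{-3}$. The matrix $\kappa\hat M$ satisfies both claimed bounds, up to a signed permutation of its columns.

**Labels.** Let $\eta=K\varepsilon_k$ be the entrywise error bound for $\hat M$. For the purpose of labeling only, set to zero all entries of $|\hat M|$ below $10\kappa\eta$. Each remaining entry has relative error at most $1/(9\kappa)$. The entries of the true diagonal remain, since $M_{ii}\ge\kappa^{-3}\ge11\kappa\eta$.

Choose the assignment of columns to rows that maximizes the product of these entries. This is a bipartite matching problem. Consider an assignment that mislabels $f>0$ columns and has non-zero product. Applying (3) to each of its cycles, the ratio of its product to that of the true assignment is at most
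$$\Big[\Big(1-\frac1\kappa\Big)\frac{1+1/(9\kappa)}{1-1/(9\kappa)}\Big]^f<1.$$
So the true assignment is found. Reorder the columns of $\kappa\hat M$ accordingly, and choose their signs to make the diagonal positive. The result is $\hat H$. □

## Appendix D. Proof of Lemma 4

**Moments across nodes.** Let $\tilde B=B-\mathbb EB$, $\tilde X=H\tilde B$ and $J=I-\mathbf 1\mathbf 1^\top/n$. The hypotheses imply that $JX=J\tilde X=\tilde X-\mathbf 1\pi^\top\tilde B$. Define
$$\gamma=\Big(\frac1n\sum_i\|H_i\|^2\Big)^{-1/2},\qquad s=\frac{\gamma^4s_B}n\sum_{i,a}H_{ia}^4,\qquad\beta=\frac{\gamma^4}n\sum_i\|H_i\|^4 .$$
Assumptions 1 and 2 give $\gamma\in[1,\kappa]$, $s\in[1/K,K]$ and $\beta\le K$. Each row of $\tilde X$ has i.i.d. centered entries. With $\mathcal I=\mathrm{sym}(I_k)$, it follows that
$$\mathbb E\,\frac1n\sum_i(\gamma\tilde X_i)^{\otimes2}=I,\qquad\mathbb E\,\frac1n\sum_i(\gamma\tilde X_i)^{\otimes4}=s\sum_je_j^{\otimes4}+\beta\mathcal I.\tag{15}$$

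Each entry of these averages depends on at most four columns of $B$. Changing $B_{aj}$ changes $\tilde X_{ij}$ by at most $2\kappa H_{ia}$. Since $\|\tilde X\|_{\max}\le\kappa$, it changes the average by at most $K\pi_a$. McDiarmid's inequality then bounds all the deviations by $K\|\pi\|\sqrt{\log n}$. Hoeffding's inequality gives
$$\|\pi^\top\tilde B\|_{\max}\le K\|\pi\|\sqrt{\log n}.\tag{16}$$
These bounds hold together with probability at least $1-n^{-3}$.

Put $\delta=(\kappa k)^{-c}$, and recall that $\log n\le k$. The empirical second and fourth moments of the rows of $\gamma JX$ are then within $K'\delta$ of (15) in Frobenius norm. In particular, $\Sigma=\gamma^2X^\top JX/n$ satisfies $\|\Sigma-I\|\le K'\delta<1/2$, and $X$ has rank $k$.

**Finding the basis.** The matrices $Y$ and $X$ have the same column space. Compute a basis $U$ of it with $U^\top JU/n=I$. Then $U=\gamma X\Sigma^{-1/2}O^\top$ for some unknown orthogonal matrix $O$. The tensor $\mathcal I$ is invariant under rotations. So the empirical fourth moment $\hat F$ of the rows of $JU$ is within $K'\delta$ of
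$$F=s\sum_j(Oe_j)^{\otimes4}+\beta\mathcal I.$$

The coefficient $\beta$ is unknown, because the nodes have different variances. However, $\|\mathcal I\|_F^2=3k(k+2)$, and $\langle v^{\otimes4},\mathcal I\rangle=3$ for every unit vector $v$. Hence
$$\|F\|_F^2-\frac{\langle F,\mathcal I\rangle^2}{3k(k+2)}=s^2\,\frac{k(k-1)}{k+2},\qquad\langle F,\mathcal I\rangle=3ks+3k(k+2)\beta.$$
Solve these equations with $\hat F$ in place of $F$, taking the positive root. Since $s\ge1/K$, the solution satisfies $|\hat\beta-\beta|\le K'\delta$.

Now apply Lemma 2 to the $k\times k$ matrix $M=O/\sqrt k$, with
$$\hat C=I/k,\qquad\hat T=(\hat F-\hat\beta\mathcal I)/k^2,\qquad\varphi=n^{-3}.$$
Here $\|M\|_\infty\le1$ and $\|M^{-1}\|_\infty\le k$. So the lemma applies with a parameter $K'$ and error $K'\delta$, once $c$ is large. This holds for every $O$, and therefore for every $Z$.

We obtain $\hat O=\sqrt k\hat M$ with $\|\hat O-O\Pi\|\le K'\delta$. Then
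$$\hat X:=U\hat O=\gamma X(\Pi+\Gamma),\qquad\|\Gamma\|\le K'\delta.$$
The error $E=\gamma X\Gamma$ satisfies $\|E\|_{\max}\le K'\delta\le\varepsilon_k$. If the sources have zero mean, then $\mathbf 1^\top E/n=\gamma\pi^\top\tilde B\Gamma$. By (16), its entries are at most $K'\delta\|\pi\|\le\varepsilon_k\|\pi\|$ in magnitude. □

## Appendix E. Proof of Lemma 5

Condition on a matrix $B$ satisfying (14). Its pseudoinverse has $\|B^\dagger\|_\infty\le\sqrt n\|B^\dagger\|\le2$. Let $\gamma\in[1/\kappa,\kappa]$ be the standard deviation of the entries of $Z$, and put $M=\gamma X/(\kappa^2k)$. Then $\|M\|_\infty\le1$. The matrix $(\kappa^2k/\gamma)B^\dagger H^{-1}$ is a left inverse of $M$, and its row-sum norm is at most $K'$.

Take differences of disjoint pairs of signals and divide them by $\sqrt2\kappa^2k$. The results are independent copies of $Mz+\omega$. Here $z$ has standardized i.i.d. entries whose excess kurtosis has magnitude in $[1/K,K]$, and $\omega$ is Gaussian with known covariance. Gaussian noise has zero fourth cumulant. So we form (5), and afterwards subtract the noise covariance from $\hat C$, to obtain estimates of (6).

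The coordinates of the samples are sub-Gaussian with norm at most $K'$. Let $p=\lceil8\log n\rceil$, so that $p\le k$. A product of at most four coordinates has $L^p$ norm at most $K'$. By the Marcinkiewicz–Zygmund inequality, its centered sample average has $L^p$ norm at most $K'\sqrt{p/m}$. Markov's inequality and a union bound give entrywise errors at most $K'/\sqrt m$, with probability at least $1-n^{-3}$.

For $m\ge(\kappa k)^c$, Lemma 2 applies with a parameter $K'$ and $\varphi=n^{-3}$. The matrix $\hat X=\kappa^2k\hat M$ then has error $\|E\|_{\max}\le K'/\sqrt m\le\varepsilon_k$. □

## Appendix F. Proof of Theorem 2

The choice of $t$ gives $t\le21k/\log n\le\sqrt n$. Let $S$ be a uniformly random set of $t$ nodes. Independently, let $\xi$ be uniform on $[1,2]^n$. With $\theta=\sqrt{n/t}\ge2$, set
$$v=\xi+\theta\mathbf 1_S,\qquad u=\frac v{\mathbf 1^\top v},\qquad A=\mathbf 1u^\top .$$
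Since $A^2=A$, we have $H=(I+A)/2$ and $\pi=(\mathbf 1/n+u)/2$.

We have $\|\pi\|\le\|u\|\le3\sqrt n/(\mathbf 1^\top v)\le3/\sqrt n$. Every node in $S$ exceeds every other node in influence by at least $(\theta-1)/(2\,\mathbf 1^\top v)$. So $S$ is the top set, and
$$\Delta_t\ge\frac\theta{12\sqrt n}=\frac1{12\sqrt t}\ge\frac1{60}\sqrt{\frac{\log n}k}.$$

Condition on $B,Z,\Omega$. Let the rows of $\Phi$ be an orthonormal basis for the span of $\mathbf 1$ and the columns of $B$. There are $k'\le k+1$ rows, and $Y$ is a function of $\Phi v$.

We have $\operatorname{Cov}(\mathbf 1_S)\preceq(t/n)I$, so $\operatorname{Cov}(v)\preceq\frac{13}{12}I$. The Gaussian bound on differential entropy gives
$$h(\Phi v)\le\frac{k'}2\log\Big(2\pi e\cdot\frac{13}{12}\Big)\le3k,$$
where $\pi$ in this display is the circle constant.

We use the inequality of Zamir and Feder [21] in the following form. If $\xi$ has i.i.d. entries of finite differential entropy $h_0$, and $\Phi$ has $k'$ orthonormal rows, then $h(\Phi\xi)\ge k'h_0$. Here $h_0=0$, so
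$$I(S;Y)\le I(S;\Phi v)=h(\Phi v)-h(\Phi\xi)\le3k.$$
On the other hand, $\log\binom nt\ge t\log(n/t)\ge10k$. By Fano's inequality, the probability of recovering $S$ is at most $(3k+\log2)/(10k)<1/2$. □
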